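\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}

\title{\bf Function Values Suffice: A Short and Tight Analysis of\\ Perturbed Smoothed GDA}
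\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Nagarajan, Pan and Zhang proved that, on smooth nonconvex-concave minimax problems, \emph{Perturbed Smoothed GDA} reaches game stationarity in $\cO(\epsilon^{-3})$ iterations and optimization stationarity in $\cO(\epsilon^{-4})$ iterations, and that both rates are tight. We give a short, self-contained proof that covers the same constraints, initial gap and time-varying step sizes. Each of the three updates in an iteration improves a surrogate function by some amount. A direct comparison of function values shows that the usual Lyapunov function falls by at least a quarter of the sum of these amounts. Danskin's theorem, Lipschitz estimates for solution maps, and the primal and dual error bounds of earlier analyses are not needed. Both lower bounds follow from a single Huber function.
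\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\cX}\max_{y\in\cY} f(x,y),
\end{equation}
in which $f$ is smooth, concave in $y$ and possibly nonconvex in $x$. Approximate solutions are judged in two ways. Game stationarity (GS) asks that both players nearly satisfy their first-order conditions. Optimization stationarity (OS) asks that $x$ be nearly stationary for the value function $\max_{y\in\cY}f(\cdot,y)$.

Two-timescale gradient descent-ascent (\emph{GDA}) has an $\cO(\epsilon^{-6})$ guarantee for \eqref{eq:prob} \citep{lin2020}, and two modifications improve on it. \emph{Dual perturbation} subtracts a small quadratic in $y$ and yields $\cO(\epsilon^{-4})$ for GS \citep{lu2020,xu2023}. \emph{Smoothing} ties $x$ to a slowly moving center and yields $\cO(\epsilon^{-4})$ for both notions \citep{zhang2020,li2025}. \citet{li2026} combined the two in \emph{Perturbed Smoothed GDA}. Their main result (Theorem~3.3 there) bounds its complexity by $\cO(\epsilon^{-3})$ for GS and $\cO(\epsilon^{-4})$ for OS, and their Theorem~3.4 gives matching lower bounds. The optimal orders $\epsilon^{-5/2}$ and $\epsilon^{-3}$ have since been attained by different, accelerated algorithms \citep{pan2026,zhang2026}.

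Most of the work behind the upper bounds of \citet{li2026} lies in two imported results. The first is the descent estimate of \citet[Proposition~4.1]{zhang2020}. Its proof shows that certain solution maps are Lipschitz, deduces that a dual function is smooth, and uses a primal error bound to compare the actual dual step with a virtual one. The estimate leaves a term of the wrong sign, which is absorbed by the second import, the dual error bound of \citet[Corollary~5.1]{li2025}. The closest alternative is the analysis of \citet{yang2022}, from which the GS rate can be read off, as \citet{li2026} observe. That analysis is for unconstrained problems, and it too rests on the smoothness of the dual function. This suggests a question.
\begin{enumerate}[label=(Q)]
\item \textbf{Can the rates of Perturbed Smoothed GDA be derived from the textbook guarantee for one projected gradient step?}
\end{enumerate}

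\noindent\textbf{Our contributions.}
We show that they can. We keep the Lyapunov function of \citet{zhang2020}, but we do not differentiate the optimal-value functions in it. Progress is measured by the \emph{gains} $A$, $B$, $C$ in function value made by the three updates. The change in each optimal value is estimated by testing at one point, and the error is proportional to the distance from that point to the new primal iterate. A projected gradient step gains a definite fraction of its optimality gap, so the gains already control these distances. The resulting Lemma~\ref{lem:descent} replaces both imported results.

For tightness, we observe that on a function of small slope the center can only move slowly. One instance then serves both stationarity notions. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
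Task & \citet{li2026}, with imported results & This paper\\
\midrule
Lyapunov descent & Danskin's theorem, Lipschitz solution maps, smooth dual function, virtual dual step & Evaluation at two test points\\[2pt]
Error terms & Primal and dual error bounds & Gain of one projected gradient step\\[2pt]
Lower bounds & Two instances, the cubic formula for an eigenvalue, a comparison sequence & One instance, one scalar induction\\
\bottomrule
\end{tabularx}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

Several other ingredients are known, and we reprove those we use. Lemma~\ref{lem:step} is classical; see \citet{nesterov2013} and \citet{karimi2016}. Bounding a distance by strong convexity and weak duality is a step inside the dual error bounds of \citet{yang2022} and \citet{li2025}. They apply it to an exact best response, whereas we apply it to the iterate itself. Lemma~\ref{lem:os} is Lemma~4.3 of \citet{li2026}, which builds on \citet{yang2022}. Huber functions are familiar worst cases for gradient descent \citep{drori2014}.

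\medskip\noindent\textbf{Notation.}
Norms are Euclidean. For a closed convex set $\cS$, the symbols $\proj_\cS$ and $N_\cS$ denote its projection and its normal cone. Iteration counts are rounded up to positive integers, and the constants in $\Theta(\cdot)$ do not depend on the iteration.

\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the theorems. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{app:pgda}, which the main text does not use, applies the same argument to \emph{Perturbed GDA}.

\section{Preliminaries}\label{sec:pre}
The sets $\cX\subseteq\R^n$ and $\cY\subseteq\R^k$ are nonempty, closed and convex. We put $\Phi(x):=\max_{y\in\cY}f(x,y)$ for $x\in\cX$ and work in the setting of \citet{li2026}.

\begin{assumption}[Smoothness]
The function $f$ is continuously differentiable. Between any two points $(x,y)$ and $(x',y')$ of $\cX\times\cY$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $\ell(\|x-x'\|+\|y-y'\|)$ in norm.
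\end{assumption}

\begin{assumption}[Concavity and boundedness]
Every $f(x,\cdot)$ with $x\in\cX$ is concave on $\cY$. The set $\cY$ contains $0$ and has diameter $D\in(0,\infty)$. To keep the initial gap finite, $\Phi$ is bounded below.
\end{assumption}

\begin{definition}[Stationarity]
For $(x,y)\in\cX\times\cY$, let $\prox(x):=\argmin_{q\in\cX}\{\Phi(q)+\ell\|q-x\|^2\}$ and
\begin{gather*}
R_x(x,y):=\dist\bigl(0,\nabla_xf(x,y)+N_\cX(x)\bigr),\qquad
R_y(x,y):=\dist\bigl(0,-\nabla_yf(x,y)+N_\cY(y)\bigr),\\
R_\Phi(x):=2\ell\,\|\prox(x)-x\|.
\end{gather*}
We call $(x,y)$ an $\epsilon$-GS if $R_x,R_y\le\epsilon$, and we call $x$ an $\epsilon$-OS if $R_\Phi\le\epsilon$.
\end{definition}

\section{Main Results}\label{sec:main}
\subsection{Perturbed Smoothed GDA}
Fix a smoothing weight $r$ and a perturbation weight $\mu$, called $r_x$ and $r_y$ by \citet{li2026}. Their method uses the surrogate
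\[
F(x,y,z):=f(x,y)+\frac r2\|x-z\|^2-\frac\mu2\|y\|^2 .
\]
From $(x^0,y^0,z^0)\in\cX\times\cY\times\R^n$ it iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{t+1}&=\proj_\cX\bigl(x^t-c_t\nabla_xF(x^t,y^t,z^t)\bigr),\\
y^{t+1}&=\proj_\cY\bigl(y^t+\alpha_t\nabla_yF(x^{t+1},y^t,z^t)\bigr),\\
z^{t+1}&=z^t+\beta_t(x^{t+1}-z^t).
\end{aligned}
\end{equation}

\subsection{Convergence Results and their Tightness}
We first specify the initial gap and the admissible step sizes.

\begin{definition}[Initial gap]
Let
\[
P(x,z):=\max_{y\in\cY}F(x,y,z),\qquad p(z):=\min_{x\in\cX}P(x,z),\qquad d(y,z):=\min_{x\in\cX}F(x,y,z),
\]
and let $\Psi(x,y,z):=F(x,y,z)-2d(y,z)+2p(z)$. The initial gap is
\[
\Delta:=\Psi(x^0,y^0,z^0)-p_*,\qquad\text{where}\quad p_*:=\inf_{x\in\cX}\max_{y\in\cY}\Bigl\{f(x,y)-\frac\mu2\|y\|^2\Bigr\}.
\]
This is the quantity $\Delta_{\Psi_2}$ of \citet{li2026}.
\end{definition}

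\begin{condition}[Step sizes]\label{con:step}
We have $r\ge3\ell$, $0<\mu\le r$ and, for every $t\ge0$,
\[
0<c_t\le\frac1{r+\ell},\qquad 0<\alpha_t\le\frac{c_t(r-\ell)}{16(\ell+\mu)},\qquad 0<\beta_t\le\frac{\alpha_t\mu}{384}.
\]
\end{condition}

\begin{remark}
All step sizes allowed by \citet[Condition~3.2(ii)]{li2026} satisfy Condition~\ref{con:step}. Put $s:=r-\ell-\mu$, which must be positive for their condition to be defined. Their requirements include $r>3\ell$, $c_t<1/(r+\ell+\mu)$,
\[
\alpha_t\le\frac{(c_ts)^2}{4(\ell+\mu)(1+c_ts)^2},\qquad
\beta_t\le\frac1{384\,r\alpha_t\omega_t^2},\qquad\text{where}\quad
\omega_t=\frac{s+\alpha_t(\ell+\mu)(r+2s)}{\sqrt\mu\,\alpha_ts^{3/2}}.
\]
Our bound on $\alpha_t$ follows from $(1+c_ts)^2\ge4c_ts$. Our bound on $\beta_t$ follows from $\omega_t^2\ge1/(\mu\alpha_t^2s)$ and $s\le r$.
\end{remark}

\begin{theorem}[Iteration complexity of Perturbed Smoothed GDA]\label{thm:upper}
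Suppose that Condition~\ref{con:step} holds and $\beta_{\min}:=\inf_t\beta_t>0$. Given an integer $T\ge1$, put $\rho:=\sqrt{12r\Delta/(\beta_{\min}T)}$. Then some iterate $(x^t,y^t)$ with $1\le t\le T$ satisfies
\begin{equation}\label{eq:explicit}
R_x\le\rho,\qquad R_y\le\rho+\mu D,\qquad R_\Phi\le2\rho+D\sqrt{8\ell\mu}.
\end{equation}
In particular, let $r=\Theta(\ell)$ and $\beta_t=\Theta(\mu/\ell)$, and fix any $\theta\in(0,1)$.
\begin{enumerate}[(i)]
\item (Game Stationarity) If $\mu=\theta\epsilon/D$, then $(x^t,y^t)$ is an $\epsilon$-GS for some $t=\cO(\ell^2D\Delta/\epsilon^3)$.
\item (Optimization Stationarity) If $\mu=\theta^2\epsilon^2/(8\ell D^2)$, then $x^t$ is an $\epsilon$-OS for some $t=\cO(\ell^3D^2\Delta/\epsilon^4)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) are Theorem~3.3 of \citet{li2026}, with the constants in $\mu=\Theta(\cdot)$ made explicit. For a fixed $\theta\ge1$, \eqref{eq:explicit} gives $\cO(\epsilon)$-stationarity in the same number of iterations. Some restriction on the constant is unavoidable: for $f(x,y)=\mu Dy$ on $\cY=[0,D]$ with $y^0=0$, every iterate has $y^t<D$ and hence $R_y=\mu D$.
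\end{remark}

\begin{theorem}[Tightness for Perturbed Smoothed GDA]\label{thm:lower}
Let $\ell,D,\epsilon>0$ and $\Delta\ge12\epsilon^2/\ell$. There are an instance and a starting point with initial gap $\Delta$ such that, under Condition~\ref{con:step}, the $T$-th iterate is neither an $\epsilon$-GS nor an $\epsilon$-OS unless
\[
T>\frac{r\Delta}{8\beta_{\max}\epsilon^2},\qquad\text{where}\quad\beta_{\max}:=\sup_t\beta_t .
\]
This is $\Omega(\ell^2D\Delta/\epsilon^3)$ for the parameters of Theorem~\ref{thm:upper}(i), and $\Omega(\ell^3D^2\Delta/\epsilon^4)$ for those of Theorem~\ref{thm:upper}(ii).
\end{theorem}

\section{A Convergence Analysis by Function Values}\label{sec:upper}
The proof of Theorem~\ref{thm:upper} has two parts. We show that $\Psi$ decreases in proportion to the gains of the three updates, and then that small gains imply stationarity.

\subsection{Descent of the Lyapunov Function}
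We begin with the standard guarantee for a projected gradient step.

\begin{lemma}[Gain of one step]\label{lem:step}
Let $\nabla\varphi$ be $(1/\eta)$-Lipschitz on a closed convex set $\cS$. Let $a\in\cS$ and $a^+:=\proj_\cS(a-\eta\nabla\varphi(a))$. Then
\begin{enumerate}[(i)]
\item $\varphi(a)-\varphi(a^+)\ge\|a^+-a\|^2/(2\eta)$;
\item $\varphi(a)-\varphi(a^+)\ge\eta\sigma\,(\varphi(a)-\min_\cS\varphi)$ if $\varphi$ is $\sigma$-strongly convex on $\cS$ and $0<\eta\sigma\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The quadratic $Q(b):=\varphi(a)+\langle\nabla\varphi(a),b-a\rangle+\|b-a\|^2/(2\eta)$ majorizes $\varphi$ on $\cS$, and $a^+$ minimizes it there. By strong convexity, $Q(a^+)\le Q(a)-\|a^+-a\|^2/(2\eta)$, which gives (i). For (ii), every $b\in\cS$ satisfies
\begin{align*}
\varphi(a^+)\le Q\bigl(a+\eta\sigma(b-a)\bigr)
&=\varphi(a)+\eta\sigma\Bigl(\langle\nabla\varphi(a),b-a\rangle+\frac\sigma2\|b-a\|^2\Bigr)\\
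&\le\varphi(a)+\eta\sigma\bigl(\varphi(b)-\varphi(a)\bigr).\qedhere
\end{align*}
\end{proof}

Consider one iteration $(x,y,z)\mapsto(x^+,y^+,z^+)$ of \eqref{eq:alg}, with step sizes $c,\alpha,\beta$. Put $m:=r-\ell$. The functions $F(\cdot,y,z)$ and $P(\cdot,z)$ are $m$-strongly convex, and $F(x^+,\cdot,z)$ is $\mu$-strongly concave. Since $\ell\le m/2$ and $r\le3m/2$, Condition~\ref{con:step} gives
\begin{equation}\label{eq:par}
16\alpha(\ell+\mu)\le cm\le1,\qquad 32\alpha\ell^2\le cm^2,\qquad 256\,r\beta\le m\alpha\mu .
\end{equation}
Define the \emph{gains} of the three updates by
\begin{align*}
A&:=F(x,y,z)-F(x^+,y,z),\\
B&:=F(x^+,y^+,z)-F(x^+,y,z),\\
C&:=F(x^+,y^+,z)-F(x^+,y^+,z^+)=\tfrac r2\beta(2-\beta)\|x^+-z\|^2 .
\end{align*}
Lemma~\ref{lem:step} applies to $F(\cdot,y,z)$ and to $-F(x^+,\cdot,z)$, because $c(r+\ell)\le1$ and $\alpha(\ell+\mu)\le1$. By part (i) and the formula for $C$, the gains bound the step lengths:
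\begin{equation}\label{eq:len}
\|x^+-x\|^2\le2cA,\qquad\|y^+-y\|^2\le2\alpha B,\qquad r\|z^+-z\|^2\le2\beta C .
\end{equation}
By part (ii) and $F(x^+,y,z)\le F(x,y,z)$, they also bound the two optimality gaps at $(x^+,y)$:
\begin{equation}\label{eq:gap}
F(x^+,y,z)-d(y,z)\le\frac A{cm},\qquad P(x^+,z)-F(x^+,y,z)\le\frac B{\alpha\mu}.
\end{equation}

\begin{lemma}[Sufficient descent]\label{lem:descent}
Under Condition~\ref{con:step},
\[
\Psi(x,y,z)-\Psi(x^+,y^+,z^+)\ge\tfrac14(A+B+C).
\]
\end{lemma}
\begin{proof}
The two test points are
\[
u:=\argmin_{\cX}P(\cdot,z)\qquad\text{and}\qquad w:=\argmin_{\cX}F(\cdot,y^+,z^+).
\]
Put $W:=F(w,y,z)-d(y,z)\ge0$ and $E:=A+B+C+2W$.

\emph{Step 1: the change in $\Psi$.}
The function $F(\cdot,y^+,z^+)-F(\cdot,y,z)$ equals $B-C$ at $x^+$, and its gradient has norm at most $\ell\|y^+-y\|+r\|z^+-z\|$ on $\cX$. Evaluating it at $w$ gives
\[
d(y^+,z^+)-d(y,z)\ge W+B-C-\bigl(\ell\|y^+-y\|+r\|z^+-z\|\bigr)\|w-x^+\|.
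\]
The function $P(\cdot,z)-P(\cdot,z^+)=\frac r2(\|\cdot-z\|^2-\|\cdot-z^+\|^2)$ equals $C$ at $x^+$, and its gradient is $r(z^+-z)$. Evaluating it at $u$ and using $p(z^+)\le P(u,z^+)$ gives
\[
p(z)-p(z^+)\ge C-r\|z^+-z\|\,\|u-x^+\|.
\]
Add twice each inequality to the identity $F(x,y,z)-F(x^+,y^+,z^+)=A-B+C$. The result is
\begin{equation}\label{eq:basic}
\begin{aligned}
\Psi(x,y,z)-\Psi(x^+,y^+,z^+)\ge E&-2\ell\|y^+-y\|\,\|w-x^+\|\\
&-2r\|z^+-z\|\bigl(\|w-x^+\|+\|u-x^+\|\bigr).
\end{aligned}
\end{equation}

\emph{Step 2: both test points are close to $x^+$.}
Strong convexity of $F(\cdot,y,z)$ at the midpoint of $w$ and $x^+$, followed by \eqref{eq:gap} and \eqref{eq:par}, gives
\[
\frac m4\|w-x^+\|^2\le F(w,y,z)+F(x^+,y,z)-2d(y,z)\le W+\frac A{cm}\le\frac{A+W}{cm}.
\]
Likewise, strong convexity of $P(\cdot,z)$ and the weak duality $d(y,z)\le p(z)$ give
\[
\frac m2\|u-x^+\|^2\le P(x^+,z)-p(z)\le P(x^+,z)-d(y,z)\le\frac A{cm}+\frac B{\alpha\mu}\le\frac{A+B}{\alpha\mu}.
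\]

\emph{Step 3: absorbing the errors.}
Combine Step~2 with \eqref{eq:len}, and then use \eqref{eq:par} and $2\sqrt{ab}\le a+b$:
\begin{align*}
2\ell\|y^+-y\|\,\|w-x^+\|&\le\sqrt{\frac{8\alpha\ell^2}{cm^2}}\cdot2\sqrt{B(A+W)}\le\frac E2,\\
2r\|z^+-z\|\,\|w-x^+\|&\le\sqrt{\frac{8r\beta}{cm^2}}\cdot2\sqrt{C(A+W)}\le\frac E8,\\
2r\|z^+-z\|\,\|u-x^+\|&\le\sqrt{\frac{4r\beta}{m\alpha\mu}}\cdot2\sqrt{C(A+B)}\le\frac E8 .
\end{align*}
The right-hand side of \eqref{eq:basic} is therefore at least $E/4\ge(A+B+C)/4$.
\end{proof}

\subsection{From Descent to Stationarity}
The OS bound is obtained from the two GS residuals through the following known inequality.

\begin{lemma}[From GS to OS]\label{lem:os}
At every $(x,y)\in\cX\times\cY$ we have $\frac14R_\Phi^2\le R_x^2+2\ell DR_y$.
\end{lemma}
\begin{proof}
Let $q:=\prox(x)$ and $s:=\|q-x\|$. Concavity in $y$ gives $\Phi(x)\le f(x,y)+DR_y$. Smoothness in $x$ gives $\Phi(q)\ge f(q,y)\ge f(x,y)-R_xs-\frac\ell2s^2$. Since $q$ minimizes the $\ell$-strongly convex function $\Phi+\ell\|\cdot-x\|^2$,
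\[
\tfrac{3\ell}2s^2\le\Phi(x)-\Phi(q)\le DR_y+R_xs+\tfrac\ell2s^2\le DR_y+\tfrac1{2\ell}R_x^2+\ell s^2 .
\]
Hence $\ell^2s^2\le R_x^2+2\ell DR_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\Psi=(F-d)+(p-d)+p\ge p\ge p_*$. By Lemma~\ref{lem:descent}, one of the first $T$ iterations therefore has $A+B+C\le4\Delta/T$. For that iteration, the two projections give
\[
\frac{x-x^+}c-\nabla_xf(x,y)-r(x-z)\in N_\cX(x^+),\qquad
\frac{y-y^+}\alpha+\nabla_yf(x^+,y)-\mu y\in N_\cY(y^+).
\]
Use these normal vectors in the residuals at $(x^+,y^+)$. With $r+\ell\le1/c$, $\ell\le1/\alpha$, $\|y\|\le D$ and \eqref{eq:len}, we get
\begin{equation}\label{eq:res}
\begin{aligned}
R_x&\le\frac2c\|x^+-x\|+\ell\|y^+-y\|+r\|x^+-z\|\le\sqrt{\frac{8A}c}+\sqrt{2\alpha\ell^2B}+\sqrt{\frac{2rC}\beta},\\
R_y&\le\frac2\alpha\|y^+-y\|+\mu D\le\sqrt{\frac{8B}\alpha}+\mu D .
\end{aligned}
\end{equation}
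By \eqref{eq:par}, both $8/c$ and $2\alpha\ell^2$ are at most $r/(2\beta)$. The Cauchy--Schwarz inequality then gives $R_x^2\le(3r/\beta)(A+B+C)\le\rho^2$. Moreover, $1/\alpha\le\mu/(384\beta)$ gives $8B/\alpha\le\mu\rho^2/r$. Thus
\begin{equation}\label{eq:fine}
R_x\le\rho,\qquad R_y\le\rho\sqrt{\mu/r}+\mu D .
\end{equation}
As $\mu\le r$, this proves the first two bounds in \eqref{eq:explicit}. As $\ell\le r$, Lemma~\ref{lem:os} yields the third:
\[
\tfrac14R_\Phi^2\le\rho^2+2\rho D\sqrt{\ell\mu}+2\ell\mu D^2\le\bigl(\rho+D\sqrt{2\ell\mu}\bigr)^2 .
\]
Finally, $\mu D=\theta\epsilon$ in case (i), and $D\sqrt{8\ell\mu}=\theta\epsilon$ in case (ii). In both cases it suffices that $2\rho\le(1-\theta)\epsilon$. This holds as soon as
\[
T\ge\frac{48\,r\Delta}{(1-\theta)^2\beta_{\min}\epsilon^2}=\Theta\Bigl(\frac{\ell^2\Delta}{\mu\epsilon^2}\Bigr).
\]
Substituting the two values of $\mu$ proves (i) and (ii).
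\end{proof}

\section{Tight Analysis}\label{sec:lower}
The hard instance makes the method descend a long slope of size $2\epsilon$.

\begin{example}\label{ex:huber}
Let $\cX=\R$, $\cY=[0,D]$ and $f(x,y)=h(x)$, where
\[
h(x):=\begin{cases}\ell x^2/2,&|x|\le2\epsilon/\ell,\\ 2\epsilon|x|-2\epsilon^2/\ell,&|x|>2\epsilon/\ell.\end{cases}
\]
The function $h$ is convex, its derivative is $\ell$-Lipschitz, and $|h'|\le2\epsilon$. The starting point is $x^0=z^0=\Delta/(2\epsilon)+\epsilon/\ell$ and $y^0=0$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Example~\ref{ex:huber} we have $d(0,z)=p(z)$ and $p_*=0$, so the initial gap is $h(x^0)=\Delta$. If $x\ge3\epsilon/\ell$, then $h'(x)=2\epsilon$ and $\prox(x)=x-\epsilon/\ell$, so $R_x=R_\Phi=2\epsilon$. Either kind of stationarity therefore requires $x^T<3\epsilon/\ell$.

We claim that $|x^t-z^t|\le2\epsilon/r$ for all $t$. This holds at $t=0$. If it holds at $t$, then
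\[
|x^{t+1}-z^t|=\bigl|(1-c_tr)(x^t-z^t)-c_th'(x^t)\bigr|\le(1-c_tr)\frac{2\epsilon}r+2c_t\epsilon=\frac{2\epsilon}r .
\]
Since $z^{t+1}$ lies between $z^t$ and $x^{t+1}$, the claim holds at $t+1$. The same display shows that $|z^{t+1}-z^t|\le2\beta_t\epsilon/r$. Hence $x^T\ge x^0-2\epsilon(1+\beta_{\max}T)/r$, and $x^T<3\epsilon/\ell$ forces
\[
\frac{2\epsilon\beta_{\max}T}r>\frac\Delta{2\epsilon}-\frac{2\epsilon}\ell-\frac{2\epsilon}r\ge\frac\Delta{2\epsilon}-\frac{3\epsilon}\ell\ge\frac\Delta{4\epsilon}.
\]
This is the stated bound. The two rates follow from $r/\beta_{\max}=\Theta(\ell^2/\mu)$.
\end{proof}

\begin{remark}
(i) The instances of \citet{li2026} have initial gap $\cO(\epsilon^2/\ell)$, while Example~\ref{ex:huber} allows any $\Delta\ge12\epsilon^2/\ell$.
(ii) The proof uses only $r\ge3\ell$, $c_tr\le1$ and $\beta_t\le1$. With $\mu=0$ and $\beta_t=\Theta(\epsilon^2/(\ell^2D^2))$, it also gives their $\Omega(\ell^3D^2\Delta/\epsilon^4)$ bounds for \emph{Smoothed GDA} (Corollary~3.1 there).
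(iii) Like their Theorem~3.4, Theorem~\ref{thm:lower} concerns the prescribed step sizes. It does not assert that a larger $\beta_t$ must fail.
\end{remark}

\section{Closing Remarks}
With a constant $\beta$, the upper and lower bounds both have order $r\Delta/(\beta\epsilon^2)$, the cost of gradient descent with step size $\beta/r$. The proof also explains the size of $\beta$. A dual step recovers a fraction $\alpha\mu$ of the dual gap, and the center may move at a comparable rate. The two stationarity notions then differ only in how large a perturbation they tolerate, namely $\mu D<\epsilon$ for GS and $8\ell\mu D^2<\epsilon^2$ for OS.

We have not revisited the asymptotic and double-loop results of \citet{li2026}. It would be interesting to know whether comparing function values can also shorten the analyses of the accelerated methods of \citet{pan2026} and \citet{zhang2026}.

\appendix
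\section{Convergence Analysis of Perturbed GDA}\label{app:pgda}
\emph{Perturbed GDA} is \eqref{eq:alg} with $r=0$, so we drop $z$ from the notation. Following \citet{li2026}, let $\Psi_1(x,y):=2P(x)-F(x,y)\ge p_*$ and $\Delta_1:=\Psi_1(x^0,y^0)-p_*$. Assume that $0<\mu\le\ell$, which holds for the choices below when $\epsilon$ is small, and that
\[
\alpha_t\le\frac1{\ell+\mu},\qquad c_t\le\min\Bigl\{\frac1\ell,\frac{\alpha_t\mu^2}{16\ell^2}\Bigr\},\qquad c_t=\Theta\Bigl(\frac{\mu^2}{\ell^3}\Bigr).
\]
These step-size requirements follow from their Condition~3.1. The next statement recovers their Theorems~3.1 and~3.2.

\begin{theorem}[Tight complexity of Perturbed GDA]
With $\mu$ as in Theorem~\ref{thm:upper}(i), the method reaches an $\epsilon$-GS in $\cO(\ell^3D^2\Delta_1/\epsilon^4)$ iterations. With $\mu$ as in Theorem~\ref{thm:upper}(ii), it reaches an $\epsilon$-OS in $\cO(\ell^5D^4\Delta_1/\epsilon^6)$ iterations. Example~\ref{ex:huber} attains both orders.
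\end{theorem}
\begin{proof}
Define $A$ and $B$ as in Section~\ref{sec:upper}. The first two bounds in \eqref{eq:len} and the second bound in \eqref{eq:gap} need no convexity in $x$, so they still hold. Let $v$ maximize $F(x^+,\cdot)$ over $\cY$. Then $\frac\mu2\|v-y\|^2\le P(x^+)-F(x^+,y)\le B/(\alpha\mu)$.

The function $F(x,\cdot)-F(x^+,\cdot)$ equals $A$ at $y$ and is $\ell\|x^+-x\|$-Lipschitz. Evaluating it at $v$ gives $P(x)-P(x^+)\ge A-\ell\|x^+-x\|\,\|v-y\|$. Since $F(x^+,y^+)-F(x,y)=B-A$,
\[
\Psi_1(x,y)-\Psi_1(x^+,y^+)\ge A+B-\sqrt{\frac{4c\ell^2}{\alpha\mu^2}}\cdot2\sqrt{AB}\ge\frac{A+B}2 .
\]
So one of the first $T$ iterations has $A+B\le2\Delta_1/T$. Put $\rho^2:=20\Delta_1/(T\inf_tc_t)$. Apply \eqref{eq:res} with $r=0$, using $\alpha\ell^2\le1/c$ and $1/\alpha\le\mu^2/(16\ell^2c)$. This gives $R_x\le\rho$ and $R_y\le\rho\mu/\ell+\mu D$. Thus \eqref{eq:fine} holds with $\ell$ in place of $r$, and \eqref{eq:explicit} follows as before. Consequently $T=\cO(\ell^3\Delta_1/(\mu^2\epsilon^2))$ iterations suffice, which gives both upper bounds.

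In Example~\ref{ex:huber} with $\Delta\ge12\epsilon^2/\ell$, we have $\Delta_1=h(x^0)=\Delta$ and $|x^{t+1}-x^t|\le2c_t\epsilon$. Reaching $x^T<3\epsilon/\ell$ means travelling more than $\Delta/(4\epsilon)$. This requires $T>\Delta/(8\epsilon^2\sup_tc_t)=\Omega(\ell^3\Delta_1/(\mu^2\epsilon^2))$.
\end{proof}
\end{document}
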